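# A Short Proof of Strong Convergence of the Shrinking Projection Method for Class $\mathcal T$ Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a coherent sequence of class $\mathcal T$ mappings on a real Hilbert space with a common fixed point, the shrinking projection method converges strongly to the common fixed point nearest to the starting point. We prove this known theorem from one chain of inequalities, obtained by comparing an iterate with a midpoint. The proof uses neither weak compactness nor the variational characterization of the metric projection, and it needs coherence only along norm convergent sequences.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $I$ is its identity mapping, and $\operatorname{Fix}(T)$ is the fixed point set of $T:H\to H$. For a nonempty closed convex set $K\subset H$, we write $P_Kx$ for the unique point of $K$ nearest to $x$. Put

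$$H(x,y):=\{z\in H:\langle z-y,\,x-y\rangle\le 0\},\qquad x,y\in H. \tag{1.1}$$

A mapping $T:H\to H$ belongs to the *class $\mathcal T$* of Bauschke and Combettes [1] if $\operatorname{Fix}(T)\subset H(x,Tx)$ for every $x\in H$. Since $z\in H(z,Tz)$ forces $z=Tz$, we then have $\operatorname{Fix}(T)=\bigcap_{x\in H}H(x,Tx)$, which is closed and convex.

The shrinking projection method was introduced by Takahashi, Takeuchi, and Kubota [2] for nonexpansive mappings. Dong, He, and Su [3, Theorem 2.1] proved its strong convergence for coherent sequences in $\mathcal T$ with a common fixed point. Essentially the same statement appears in an earlier preprint of Chancelier [4, Theorem 6]. Both proofs have two stages. First, the variational characterization of the projection is used to show that the steps and the residuals are square summable. Then a quoted criterion, which rests on weak compactness, turns information about weak cluster points into strong convergence.

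Other routes are known under other hypotheses. Kimura and Takahashi [5] use Mosco convergence of the shrinking sets. Bauschke, Chen, and Wang [6], whose argument is the closest to ours, show from the variational characterization that the iterates form a Cauchy sequence; see also Qin, Cho, and Kang [7] for a Cauchy argument in Banach spaces. The proof in [6] locates the limit using only that the residuals tend to zero, which is not enough under coherence (Remark 2.3).

In this note, one chain of inequalities gives the monotonicity of the distances to the starting point, the Cauchy property, and both summability conditions. The ingredients are not new. The Cauchy approach is that of [6, 7], and the residual bound and telescoping are as in [1, 3, 4]. The midpoint comparison is the classical device for proving that nearest points exist [8, Theorem 4.10], and its use for nested convex sets is folklore. Our contribution is to combine these into a shorter proof of the full theorem.

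We need two definitions and no lemmas.

**Definition 1.1** (see [1]). Let $T_n\in\mathcal T$ for $n\ge1$, and let $F:=\bigcap_{n\ge1}\operatorname{Fix}(T_n)$. The sequence $\{T_n\}$ is *coherent* if $F$ contains every weak cluster point of every bounded sequence $\{v_n\}$ satisfying

$$\sum_{n=1}^\infty\|v_{n+1}-v_n\|^2<\infty,\qquad \sum_{n=1}^\infty\|v_n-T_nv_n\|^2<\infty. \tag{1.2}$$

We call $\{T_n\}$ *norm coherent* if $F$ contains the limit of every norm convergent sequence satisfying (1.2). Every coherent sequence is norm coherent, because a norm convergent sequence is bounded and its limit is a weak cluster point.

**Definition 1.2** (see [6]). A mapping $T:H\to H$ is *fixed-point closed* if $v_n\to v$ and $v_n-Tv_n\to0$ in norm imply $Tv=v$. This holds if $T$ is continuous. It also holds if $I-T$ is demiclosed at $0$, that is, if the same implication is valid when $v_n$ converges to $v$ only weakly.

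## 2. Main Results

We begin with the theorem of [3].

**Theorem 2.1.** *Let $\{T_n\}\subset\mathcal T$ be coherent, or merely norm coherent, with $F:=\bigcap_{n\ge1}\operatorname{Fix}(T_n)\ne\emptyset$. Given $x_0\in H$, put $C_1=H$, $x_1=x_0$, and*

$$C_{n+1}=C_n\cap H(x_n,T_nx_n),\qquad x_{n+1}=P_{C_{n+1}}x_0,\qquad n\ge1. \tag{2.1}$$

*Then $x_n\to P_Fx_0$ in norm.*

*Proof.* Each set $H(x_n,T_nx_n)$ is closed and convex and contains $F$. By induction the same is true of $C_n$, so $x_n$ is well defined and

$$a_n:=\|x_n-x_0\|^2\le\|p-x_0\|^2\qquad\text{for all }p\in F. \tag{2.2}$$

Let $m>n$. Then $x_m\in C_{n+1}=C_n\cap H(x_n,T_nx_n)$, and therefore

$$\|x_n-T_nx_n\|^2\le\|x_m-x_n\|^2=2a_m+2a_n-4\Big\|\frac{x_m+x_n}{2}-x_0\Big\|^2\le2(a_m-a_n). \tag{2.3}$$

The first inequality follows by expanding $\|(x_m-T_nx_n)-(x_n-T_nx_n)\|^2$, whose cross term is nonnegative by (1.1). The equality is the parallelogram law. The last inequality holds because the midpoint lies in $C_n$, and so is no closer to $x_0$ than $x_n$ is.

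By (2.3), the bounded sequence $\{a_n\}$ is nondecreasing, hence convergent, and so $\{x_n\}$ is Cauchy. Let $x$ be its limit. For $m=n+1$ the right side of (2.3) telescopes, so $\{x_n\}$ satisfies (1.2), and norm coherence gives $x\in F$. By (2.2), no point of $F$ is closer to $x_0$ than $x$. Thus $x=P_Fx_0$. $\square$

**Remark 2.2.** Compared with [3, 4], the entire second stage has disappeared, because the estimate that gives (1.2) also gives the limit. One could also prove Theorem 2.1 by adding the telescoping step of [3, 4] to the Cauchy argument of [6]. The saving over that combination is smaller: we need no variational characterization of $P_{C_n}$ and no separate monotonicity step. The only property of $x_n$ that we use is the defining one, that it minimizes the distance to $x_0$ over $C_n$.

**Remark 2.3.** Coherence does not allow one to locate a limit from $\|v_n-T_nv_n\|\to0$ alone. On $H=\mathbb R$, let $T_nx=0$ for $x\ne1$, and let $T_n1=1-n^{-1/2}$. Then $T_n\in\mathcal T$ and $F=\{0\}$.

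Suppose that $\{v_n\}$ satisfies (1.2). For large $n$, either $v_n=1$ or $|v_n|<1/2$. Since $v_{n+1}-v_n\to0$, the same alternative holds for all large $n$. The first is impossible because $\sum 1/n=\infty$, so $|v_n|=|v_n-T_nv_n|\to0$. Hence $\{T_n\}$ is coherent. Yet the constant sequence $1$ has residuals tending to zero, and $1\notin F$.

**Remark 2.4.** The update in (2.1) is the one used in the proof in [3]. The theorem also holds if the update is read with a delay, as $x_{n+1}=P_{C_n}x_0$. The iterates are still projections of $x_0$ onto decreasing convex sets containing $F$. Hence (2.2) is unchanged, $\|x_m-x_n\|^2\le2(a_m-a_n)$ holds for $m>n$, and the first inequality of (2.3) holds for $m\ge n+2$. Take $m=n+1$ for the first series in (1.2) and $m=n+2$ for the second.

The relaxed method of [3, Theorem 2.3] follows at once.

**Theorem 2.5.** *Under the assumptions of Theorem 2.1, let $0\le\alpha_n\le b<1$. Given $x_0\in H$, put $C_1=H$, $x_1=x_0$, and*

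$$y_n=\alpha_nx_n+(1-\alpha_n)T_nx_n,\qquad C_{n+1}=C_n\cap H(x_n,y_n),\qquad x_{n+1}=P_{C_{n+1}}x_0. \tag{2.4}$$

*Then $x_n\to P_Fx_0$ in norm.*

*Proof.* Let $S_n=\alpha_nI+(1-\alpha_n)T_n$. Since $I-S_n=(1-\alpha_n)(I-T_n)$, we have $\operatorname{Fix}(S_n)=\operatorname{Fix}(T_n)$. For $p$ in this set and $x\in H$,

$$\langle p-S_nx,\,x-S_nx\rangle=(1-\alpha_n)\big(\langle p-T_nx,\,x-T_nx\rangle-\alpha_n\|x-T_nx\|^2\big)\le0,$$

so $S_n\in\mathcal T$. As $\|x-T_nx\|\le(1-b)^{-1}\|x-S_nx\|$, the sequence $\{S_n\}$ is norm coherent. Apply Theorem 2.1 to $\{S_n\}$. $\square$

## 3. Deduced Results

We now recover the results of [3, Section 3], with demiclosedness weakened to fixed-point closedness. This weakening is due to Bauschke, Chen, and Wang [6, Theorem 2.3]. In all three statements, $x_0\in H$, $C_1=H$, $x_1=x_0$, and $0\le\alpha_n\le b<1$.

**Theorem 3.1.** *Let $T\in\mathcal T$ be fixed-point closed, with $\operatorname{Fix}(T)\ne\emptyset$. Then the sequence given by (2.4) with $T_n=T$ converges in norm to $P_{\operatorname{Fix}(T)}x_0$.*

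*Proof.* Condition (1.2) implies $v_n-Tv_n\to0$. Hence the constant sequence $T_n=T$ is norm coherent, and Theorem 2.5 applies. $\square$

**Theorem 3.2.** *Let $S:H\to H$ be fixed-point closed and quasi-nonexpansive, the latter meaning that $\operatorname{Fix}(S)\neq\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}(S)$. Define*

$$\begin{aligned}u_n&=\alpha_nx_n+(1-\alpha_n)Sx_n,\\ C_{n+1}&=\{z\in C_n:\|z-u_n\|\le\|z-x_n\|\},\\ x_{n+1}&=P_{C_{n+1}}x_0.\end{aligned} \tag{3.1}$$

*Then $x_n\to P_{\operatorname{Fix}(S)}x_0$ in norm.*

*Proof.* For $y=(x+u)/2$, we have

$$\|z-u\|^2-\|z-x\|^2=4\langle z-y,\,x-y\rangle.$$

Taking $u=Sx$ shows that $T:=(I+S)/2$, which has the same fixed points as $S$, belongs to $\mathcal T$. It is fixed-point closed because $I-T=(I-S)/2$. Taking $x=x_n$ and $u=u_n$ shows that (3.1) is (2.4) with $T_n=T$. Now apply Theorem 3.1. $\square$

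**Corollary 3.3.** *If $S:H\to H$ is nonexpansive and $\operatorname{Fix}(S)\ne\emptyset$, then the sequence given by (3.1) converges in norm to $P_{\operatorname{Fix}(S)}x_0$.*

*Proof.* Such a mapping is quasi-nonexpansive and continuous, so Theorem 3.2 applies. $\square$

**Remark 3.4.** Corollary 3.3 is the whole-space case of [2, Theorem 4.1]. As in [6], it is obtained without the demiclosedness principle for nonexpansive mappings.
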